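# Near-Optimality of the Linear Quadratic Regulator for Systems with Unknown Norm-Bounded Quadratic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a stabilizable linear plant with $n$ states, perturbed by unknown, time-varying quadratic terms in the state and the input. The perturbation enters through a known matrix $D$ and is bounded in norm by $x^TQx+u^TRu$, with $Q,R>0$. We compare the linear quadratic regulator (LQR) for these weights with all causal controllers, nonlinear and dynamic ones included. Let $P$ be the Riccati matrix, $\kappa$ a stiffness ratio of the nominal closed loop, and $L=\log(4n\kappa)$. We prove that: i) the robust domain of attraction of the LQR contains that of every controller, shrunk by a factor $O(nL^5)$; ii) the largest stabilizable radius along the range of $D$ equals $1/\|D^TPD\|$ up to a factor $O(\sqrt n\,L^{7/2})$; iii) the LQR tolerates disturbances whose $\mathcal L_2$ norm is within a factor $O(nL^{13/2})$ of the best possible. The power $\sqrt n$ in ii) is sharp, and a factor $\log\kappa$ is unavoidable in i) and ii), already for $n=2$.

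## 1 Introduction

This paper asks how much of the achievable domain of attraction is lost when an uncertain nonlinear quadratic system (NQS) is controlled by linear state feedback.

Merola, Cosentino, Colacino and Amato [1], building on [2], carry the LQR and $\mathcal H_\infty$ designs over to uncertain NQSs by means of linear feedback and invariant ellipsoids. Other ellipsoidal methods are developed in [3–6]. The conditions in these works are sufficient only. When they fail, one does not know whether the controller class, the Lyapunov function or the plant is responsible. Semidefinite hierarchies converging to the true region are available for known polynomial systems [7,8], but they do not compare classes of controllers.

For *linear* uncertainty there is a converse theory. Quadratic stabilization against a norm-bounded block is an $\mathcal H_\infty$ problem [9], and nonlinear controllers do not lower the optimal $\mathcal H_\infty$ cost [10]. For nonlinear plants, the linear $\mathcal H_\infty$ design works in some neighborhood of the origin [11], but this neighborhood is not compared with the largest possible one. For other uncertainty sets, nonlinear feedback can be indispensable [12,13].

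A related question arises in hydrodynamic stability: how small a perturbation can destabilize a stable, non-normal linear system with quadratic terms? A bootstrapping heuristic and a model problem are given in [14], and lower bounds on the threshold are proved in [15].

We prove a converse theory for *quadratic* uncertainty. It shows that the LQR plays, approximately, the role that $\mathcal H_\infty$ control plays for linear uncertainty.

- **i)** An explicit norm describes the set of states that *any* causal controller can keep bounded, up to a factor $O(nL^5)$ in every direction. The LQR stabilizes the inner ball with guaranteed cost (Theorem 1).
- **ii)** Up to a factor $O(\sqrt n\,L^{7/2})$, the best stabilizable radius in the directions reached by the uncertainty is the inverse of the optimal squared $\mathcal H_2$ norm (Theorem 2). Without control, this gives two-sided threshold bounds for every Hurwitz matrix under worst-case time-varying quadratic terms.
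- **iii)** The LQR is within $O(nL^{13/2})$ of the largest tolerable disturbance norm (Theorem 3).

We are not aware of earlier bounds of this kind. They depend on the stiffness $\kappa$ only through its logarithm, whereas an invariant centered ellipsoid can lose a power of $\kappa$ (Example 3).

The model differs from that of [1]. Here the linear part is known, and the quadratic terms are entirely unknown and include products of inputs. Known quadratic terms may be absorbed into the uncertainty, but the converse statements then concern the enlarged family. Amplitude constraints are treated for the state and the input jointly, not input by input.

The proofs adapt several known ideas. The sufficiency argument is a quadratic estimate in the spirit of [16]. The converse combines the test function method for blow-up [17] with random adjoint variables, as used in differential games [18]. The test functions are built with the dyadic decomposition of Rademacher and Menshov [19].

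Section 2 formulates the problems and proves five lemmas. Section 3 contains the theorems and three examples, and Section 4 concludes.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_q$ the $\mathcal L_q$ norm. Signals vanish for negative times unless otherwise stated, and $*$ is convolution. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Exponents written $O(1)$ are absolute.

## 2 Problem statement and preliminaries

### 2.1 Uncertain NQSs

We study

$$\dot x=A_0x+Bu+DH(t)(z\otimes z)+B_ww,\qquad z=\begin{pmatrix}Q^{1/2}x\\ R^{1/2}u\end{pmatrix},$$

where $x\in\mathbb R^n$, the pair $(A_0,B)$ is stabilizable, $Q,R>0$, $D\neq0$, and $H(\cdot)$ is measurable with $H^TH\le I$. The vector $H(z\otimes z)$ ranges over the ball of radius $|z|^2$. Hence the same trajectories are generated by

$$\dot x=A_0x+Bu+|z|^2D\delta(t)+B_ww,\qquad|\delta(t)|\le1,\tag{1}$$

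with $\delta$ measurable.

**Definition 1.** A *controller* is a map $(\delta,w)\mapsto u\in\mathcal L_{2,\mathrm{loc}}$, possibly depending on the initial state, such that for each $t$ the restriction of $u$ to $[0,t]$ depends only on that of $(\delta,w)$.

Every well-posed causal feedback defines a controller. The LQR is $u=Kx$, where $K=-R^{-1}B^TP$ and $P>0$ solves

$$A_0^TP+PA_0-PBR^{-1}B^TP+Q=0 .\tag{2}$$

Put $A=A_0+BK$, and define $C$ by $z=Cx$ under this feedback. With $\bar A=P^{1/2}AP^{-1/2}$, set

$$\gamma=\|D^TPD\|,\qquad\kappa=\frac{2\|\bar A\|}{\lambda_{\min}(-\bar A-\bar A^T)}\ge1,\qquad\Lambda=4n\kappa,\qquad L=\log\Lambda .$$

### 2.2 Problems statement

#### 2.2.1 Domain of attraction and guaranteed cost

Let $w=0$ and $J_2=\int_0^\infty|z|^2dt$.

**Definition 2.** The set $\mathcal W$ consists of the initial states from which some controller makes the solution of (1) global and bounded for every $\delta$. The set $\Omega\subset\mathcal W$ consists of those from which the LQR gives exponential convergence to zero for every $\delta$. The radii $r^*$ and $r_{LQ}$ are the suprema of the $r$ for which $\{Dv:|v|\le r\}$ lies in $\mathcal W$ and in $\Omega$, respectively.

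Both sets will be compared with the balls of a norm $N$. Define

$$\psi(t)=\operatorname{tr}\big(D^Te^{A^Tt}Pe^{At}D\big),\qquad\mu(t)=\psi(t)\Big(1+\log\frac{\psi(0)}{\psi(t)}\Big)^2,$$

$$\|y\|_\mu^2=\sup_{t\ge0}\int_0^t\mu(t-s)|y(s)|^2ds,\qquad N(x)=\|Ce^{A\,\cdot}x\|_\mu .$$

#### 2.2.2 Disturbance tolerance

**Definition 3.** Let $B_w\ne0$ and $x(0)=0$. The level $\beta^*$ is the supremum of the $\beta$ for which some controller makes the solution global and bounded for every $\delta$ and every $w$ with $\|w\|_2\le\beta$.

### 2.3 Some ancillary results

We normalize the system in three steps. First replace $x$ by $P^{1/2}x$. Then change the time unit, rescaling $Q$ and $R$ so that $J_2$ is preserved. Finally multiply $(x,u)$ by $\sqrt\gamma$, which divides $D$ by $\sqrt\gamma$ and multiplies $r^*$ and $r_{LQ}$ by $\gamma$. These steps preserve $N$, $\kappa$ and the statements of the theorems. In the lemmas and in all proofs we therefore assume

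$$P=I,\qquad\|A\|=\|D\|=1,\qquad A+A^T=-C^TC,\qquad\tfrac2\kappa I\le C^TC\le2I .\tag{3}$$

It follows that $e^{-t}|y|\le|e^{At}y|\le e^{-t/\kappa}|y|$, and likewise for $A^T$. Fix a unit vector $d=Dv$ with $|v|=1$.

Since $C^Tz=Qx-Bu$, equation (2) shows that, for *every* input $u$,

$$\dot x=-A^Tx-C^Tz+|z|^2D\delta+B_ww .\tag{4}$$

For a matrix $U$ with $n$ rows and $T\ge1$, put

$$G_U(t)=Ce^{At}U,\qquad\varphi_U(T)=\frac1T\int_0^Tt\,|G_U(t)|^2dt .$$

The subscript is omitted when $U=D$. The function $T\varphi_U(T)$ is nondecreasing. By (3), $\frac{d}{dt}|e^{At}U|^2=-|G_U|^2$ and

$$|U|^2/(\kappa T)\lesssim\varphi_U(T)\le|U|^2,\qquad\varphi(T)\le n.\tag{5}$$

Let $T_j=2^j$ for $1\le j\le J$, where $\Lambda^2\le T_J<2\Lambda^2$, so that $J\lesssim L$. Let $I_j=(T_j/2,T_j]$ and $I_0=[0,1]\cup(T_J,\infty)$. Then

$$\int_{I_j}|G_U|^2\le2\varphi_U(T_j)\quad(j\ge1),\qquad\int_{I_0}(1+t)^2|G_U|^2\lesssim|U|^2\lesssim L\max_j\varphi_U(T_j).\tag{6}$$

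The middle bound uses $e^{-2t/\kappa}\le e^{-8\sqrt t}$ for $t\ge\Lambda^2$. The last follows from the first, because $\int_1^{T_J}|G_U|^2\ge(e^{-2}-e^{-32})|U|^2$.

**Lemma 1.** *Let $u=Kx$ and $w\in\mathcal L_2$, and let $z_0$ be the output obtained with $\delta=0$. If $\nu=\|z_0\|_\mu<1/4$, then for every $\delta$ the solution is global and tends to zero, and*

$$\|z\|_q\le\|z_0\|_q/(1-2\nu),\qquad q=2,\infty .$$

*If $w=0$, the convergence is exponential.*

**Proof.** We have $z=z_0+G*(|z|^2\delta)$. Since $\dot\psi=-|G|^2$, the function $\zeta=|G|^2/\mu$ has integral one. On the interval of existence put $X(t)^2=\max_{s\le t}(\mu*|z|^2)(s)$. By Cauchy–Schwarz,

$$|z-z_0|^2\le(\mu*|z|^2)\,(\zeta*|z|^2)\le X(t)^2\,\zeta*|z|^2\quad\text{on }[0,t].\tag{7}$$

Convolving with $\mu$ gives $\mu*|z-z_0|^2\le X(t)^4$ on $[0,t]$. Hence $X\le\nu+X^2$. As $X$ is continuous and $X(0)=0$, it stays below $1/2$, and so $X\le2\nu$.

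Now (7) gives $\|z-z_0\|_q\le2\nu\|z\|_q$ on $[0,t]$. This proves the bounds, and global existence because $Q>0$. Both $x$ and $\dot x$ lie in $\mathcal L_2$, so $x\to0$. For $w=0$, exponential convergence follows from

$$\tfrac{d}{dt}|x|^2\le-(1-2|x|)\,|Cx|^2 .\tag{8}$$

∎

**Lemma 2.** *Let $\|y\|_2\le\Lambda^{O(1)}$ and $M\ge1$. Suppose that $\varphi(T_j)\int_I|y|^2\le M^2$ for every $j$ and every interval $I\subset[0,\infty)$ of length $T_j$. Then $\|y\|_\mu\lesssim L^{3/2}M$.*

**Proof.** Distinguishing whether $\psi(t)\ge\Lambda^{-2k}\psi(0)$ or not, we get $\mu\lesssim k^2L^2\psi+n\Lambda^{-k}$ for $k\ge1$. By (6),

$$\psi(t)\le e^2\psi(\max\{t,1\})\lesssim\sum_{j:\,T_j\ge t}\varphi(T_j)+ne^{-8\Lambda}.$$

Convolve with $|y|^2$ and take for $k$ a large absolute constant. This gives $\|y\|_\mu^2\lesssim L^2JM^2+1$. ∎

The next lemma bounds what any controller can achieve. Let $h(\lambda)=\sup_{x\in\mathcal W}\lambda^Tx$, which is nonnegative and convex. For $Y\ge0$ put $\bar h(Y)=\mathbb E\,h(g)$, where $g$ is a centered Gaussian vector with covariance $Y$. By Jensen's inequality $\bar h$ is nondecreasing in $Y$. Also $h(\lambda)\le\sqrt{2\pi}\,\bar h(\lambda\lambda^T)$. Write

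$$a^2=\operatorname{tr}(D^TYD),\qquad b^2=\operatorname{tr}(CYC^T).$$

A *test function* is a $C^1$ map $t\mapsto Y(t)\ge0$ on $[0,\infty)$ such that

$$\dot Y\ge AY+YA^T,\qquad\|Y(t)\|\le\frac{\Lambda^{O(1)}}{(1+t)^2},\qquad\|\dot Y(t)\|\le\Lambda^{O(1)},\qquad a(t)\ge\frac{\Lambda^{-O(1)}}{1+t}.$$

**Lemma 3.** *The set $\mathcal W$ lies in the ball of radius $\varrho=128\kappa^2$. For every test function there is $S\le\Lambda^{O(1)}$ with*

$$\bar h(Y(0))\lesssim1+L\int_0^S\frac{b(t)^2}{a(t)}\,dt .$$

**Proof.** *Step 1: one move of the uncertainty.* Let $0<\tau\le1/4$ and $|D^T\lambda|\ge2\tau|\lambda|>0$. On $[0,\tau]$ take $\delta=D^T\lambda/|D^T\lambda|$, and put $\lambda_t=e^{At}\lambda$. Since $|\lambda_t-\lambda|\le\tau|\lambda|$, we have $\lambda_t^TD\delta\ge|D^T\lambda|/2$. By (4), whatever the input,

$$\frac{d}{dt}\lambda_t^Tx=-(C\lambda_t)^Tz+|z|^2\lambda_t^TD\delta\ge-\frac{|C\lambda_t|^2}{2|D^T\lambda|}.$$

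Therefore

$$\lambda^Tx(0)\le(e^{A\tau}\lambda)^Tx(\tau)+\tau\,\frac{|C\lambda|^2+2\tau^2|\lambda|^2}{|D^T\lambda|}.\tag{9}$$

*Step 2: boundedness.* Take $\tau=1/(8\kappa)$. Rotate $x(0)/|x(0)|$ towards $\pm d$ by an angle at most $\arcsin2\tau$. This gives a unit vector $\lambda$ with $|D^T\lambda|\ge|d^T\lambda|\ge2\tau$ and $\lambda^Tx(0)\ge(1-4\tau^2)|x(0)|$. As $e^{-\tau/\kappa}\le1-7\tau^2$, inequality (9) yields

$$(1-4\tau^2)|x(0)|\le(1-7\tau^2)|x(\tau)|+2 .$$

If $|x(0)|\ge2/\tau^2=\varrho$, the norm grows by at least the factor $(1-5\tau^2)/(1-7\tau^2)$. By causality the move can be repeated indefinitely against any controller. So $x(0)\notin\mathcal W$. In particular, $h$ is $\varrho$-Lipschitz.

*Step 3: an inequality for $h$.* For every $\tau\in(0,1/4]$ and $\lambda\ne0$,

$$h(\lambda)\le h(e^{A\tau}\lambda)+\frac{\tau|C\lambda|^2}{\max\{|D^T\lambda|,2\tau|\lambda|\}}+18\tau^2|\lambda|+8\varrho\tau|\lambda|\,\mathbf 1_{\{|D^T\lambda|<2\tau|\lambda|\}}.\tag{10}$$

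Indeed, a controller that witnesses $x(0)\in\mathcal W$ also gives $x(\tau)\in\mathcal W$. If $|D^T\lambda|\ge2\tau|\lambda|$, then (10) follows from (9). Otherwise take $\lambda'=\lambda\pm4\tau|\lambda|d$, with the sign of $d^T\lambda$. Then

$$|\lambda'|\le2|\lambda|,\qquad|D^T\lambda'|\ge4\tau|\lambda|,\qquad|C\lambda'|^2\le2|C\lambda|^2+64\tau^2|\lambda|^2 .$$

Apply (9) to $\lambda'$ and use the Lipschitz bound twice.

*Step 4: averaging.* Let $g$ have covariance $Y$ with $a>0$, and put $\sigma^2=\operatorname{tr}Y\ge a^2$. For $s>0$,

$$\mathbb P(|D^Tg|\le s)\le\sqrt e\,s/a,\qquad\mathbb E\big[|Cg|^2\mathbf 1_{\{|D^Tg|\le s\}}\big]\le\sqrt e\,b^2s/a .\tag{11}$$

To see this, bound the indicator by $\sqrt e\exp(-|D^Tg|^2/2s^2)$. The exponential has mean $\det(I+D^TYD/s^2)^{-1/2}\le s/a$. After normalization it turns the law of $g$ into a centered Gaussian law with smaller covariance.

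Let $s_0=\tau^3a$. By (11),

$$\mathbb E\frac{|Cg|^2}{\max\{|D^Tg|,s_0\}}=\int_{s_0}^\infty\mathbb E\big[|Cg|^2\mathbf 1_{\{|D^Tg|\le s\}}\big]\frac{ds}{s^2}\lesssim\frac{b^2}a\log\frac1\tau .$$

This controls the fraction in (10) when $2\tau|g|\ge s_0$. When $2\tau|g|<s_0$, the fraction is at most $|g|\le\tau^2a$.

For the last term of (10), split according to whether $|g|>\sigma\tau^{-1/3}$. Cauchy–Schwarz and (11) give

$$\mathbb E\big[|g|\mathbf 1_{\{|D^Tg|<2\tau|g|\}}\big]\le\sigma\tau^{1/3}+\sigma\,\mathbb P(|D^Tg|\le2\sigma\tau^{2/3})^{1/2}\lesssim\tau^{1/3}\sigma\sqrt{\sigma/a}.$$

Altogether, for an absolute constant $c$,

$$\bar h(Y)\le\bar h(e^{A\tau}Ye^{A^T\tau})+c\tau\Big(\frac{b^2}a\log\frac1\tau+\varrho\,\tau^{1/3}\sigma\sqrt{\sigma/a}\Big).\tag{12}$$

*Step 5: summation.* Choose an integer $S$ with $\Lambda^3\le S\le\Lambda^{O(1)}$ so that $\bar h(Y(S))\le\varrho\sqrt{\operatorname{tr}Y(S)}\le1$. On $[0,S]$, the quantities $\sigma$ and $1/a$, and the Lipschitz constant of $b^2/a$, are at most $\Lambda^{O(1)}$.

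Let $1/\tau$ be an integer. Since $e^{A\tau}Y(t)e^{A^T\tau}\le Y(t+\tau)$, inequality (12) telescopes over $t=0,\tau,\dots,S-\tau$. We obtain

$$\bar h(Y(0))\le1+c\log\frac1\tau\int_0^S\frac{b^2}a\,dt+\Lambda^{O(1)}\tau^{1/3}.$$

Take $1/\tau$ to be a sufficiently large fixed power of $\lceil\Lambda\rceil$. ∎

We now construct test functions for which $a$ is large and $b$ is small.

**Lemma 4.** *Let $1\le T\le2\Lambda^2$, $0\le t_0\le\Lambda^2$, and $\rho(t)=1+|t-t_0|/T$ for $t\in\mathbb R$. There is a test function such that, for every matrix $U$ and every $S\le\Lambda^{O(1)}$,*

$$\operatorname{tr}(U^TY(t)U)\gtrsim\frac{\varphi_U(T)}{L\,\rho(t)^2},\qquad\int_0^S\rho\,b^2\,dt\lesssim nL^2 .\tag{13}$$

**Proof.** *Step 1: trace estimates.* Put $M_t=e^{At}e^{A^Tt}$ and

$$\Gamma=\int_0^\infty e^{A^Tt}e^{At}dt=\int_0^\infty t\,e^{A^Tt}C^TCe^{At}dt .$$

By (3),

$$I-M_t=\int_0^te^{As}C^TCe^{A^Ts}ds,\qquad\operatorname{tr}(C\Gamma C^T)=n .\tag{14}$$

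Since $e^{A^Ts}\Gamma e^{As}\le\Gamma$, it follows that

$$\operatorname{tr}\Gamma(I-M_t)\le nt .\tag{15}$$

Restricting the next integral to $s\ge t$ gives

$$\operatorname{tr}(\Gamma e^{A^Tt}e^{At})=\int_0^\infty|e^{As}e^{A^Tt}|^2ds\ge\operatorname{tr}(\Gamma M_t^2)\ge\operatorname{tr}\Gamma(2M_t-I).$$

Hence

$$\operatorname{tr}\Gamma(I-e^{A^Tt}e^{At})\le2nt .\tag{16}$$

*Step 2: a dyadic decomposition.* For $t\in[0,T]$ define the contraction

$$F(t)=e^{A^T(T-t)}\big(I-e^{A^TT}e^{AT}\big)^{1/2}.$$

It satisfies

$$\int_0^T|U^TF(t)|^2dt=\int_0^T\big(|e^{As}U|^2-|e^{A(s+T)}U|^2\big)ds\ge\int_0^T\big(|e^{As}U|^2-|e^{AT}U|^2\big)ds=T\varphi_U(T).\tag{17}$$

For an interval $\Delta=[s,t]$ put $F_\Delta=F(t)-e^{A(t-s)}F(s)=(I-M_{t-s})F(t)$. Since $0\le I-M_{t-s}\le I$,

$$F_\Delta F_\Delta^T\le I-M_{t-s},\qquad|F_\Delta|^2\le|F(t)|^2-|F(s)|^2,\qquad\|F_\Delta\|\le2(t-s).$$

Let

$$\Sigma=F(0)F(0)^T+\sum_\Delta F_\Delta F_\Delta^T,$$

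where $\Delta$ runs over the dyadic subintervals of $[0,T]$ of generations $1,\dots,p$. By telescoping and (15), each generation contributes at most $n$ to $\operatorname{tr}\Sigma$ and at most $nT$ to $\operatorname{tr}\Gamma\Sigma$. Moreover $F(0)F(0)^T\le I-e^{2A^TT}e^{2AT}$. With (16) we get

$$\operatorname{tr}\Sigma\le(p+1)n,\qquad\operatorname{tr}\Gamma\Sigma\le(p+4)nT .\tag{18}$$

For $t<T$, the interval $[0,t]$ is a union of consecutive dyadic intervals, at most one from each generation, and a remainder $\Delta'$ of length at most $2^{-p}T$. For this decomposition,

$$F(t)=e^{At}F(0)+\sum_\Delta e^{A(t-\max\Delta)}F_\Delta+F_{\Delta'} .$$

Apply Cauchy–Schwarz to these at most $p+2$ terms, integrate, and use (17):

$$T\varphi_U(T)\le(p+2)\Big(\int_0^T|U^Te^{As}\Sigma^{1/2}|^2ds+4^{1-p}T^3|U|^2\Big).$$

By (5), some $p\lesssim L$, independent of $U$, lets us absorb the last term. Thus

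$$\frac1T\int_0^T|U^Te^{As}\Sigma^{1/2}|^2ds\gtrsim\varphi_U(T)/L .\tag{19}$$

*Step 3: the test function.* Set

$$Y(t)=\frac1T\int_0^\infty\rho(t-s)^{-2}\,e^{As}\Sigma e^{A^Ts}ds .$$

Then $\dot Y=AY+YA^T+\Sigma/(T\rho^2)$. The upper bounds required of a test function follow from (18), the decay of $e^{As}$, and

$$1+t\le T(1+t_0)(1+s)\rho(t-s).$$

For $s\le T$ we have $\rho(t-s)\le2\rho(t)$. So (19) gives the first inequality in (13), and with (5) it gives the required lower bound on $a$.

Finally, $\rho(t)\le\rho(t-s)+s/T$ implies

$$\frac1T\int_0^S\frac{\rho(t)}{\rho(t-s)^2}\,dt\le2\log(1+S)+\frac{2s}T .$$

Multiply by $|Ce^{As}\Sigma^{1/2}|^2$ and integrate in $s$. By (18),

$$\int_0^S\rho\,b^2\,dt\le2\log(1+S)\operatorname{tr}\Sigma+\frac2T\operatorname{tr}\Gamma\Sigma\lesssim nL^2 .$$

∎

The last lemma localizes $\mathcal K(t,s)=Ce^{At}e^{A^Ts}C^T$, the kernel of the orthogonal projection of $\mathcal L_2$ onto the nominal LQR responses.

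**Lemma 5.** *For $s\ge0$,*

$$\int_0^\infty|t-s|\,|\mathcal K(t,s)|^2dt\lesssim n\log^2(2+s).$$

**Proof.** Let $\theta(t)=Ce^{At}C^T\mathbf 1_{\{t\ge0\}}$ and $f(t)=\theta(-t)^T\mathbf 1_{[-s,0]}(t)$. Let $k(t)=\mathcal K(s+t,s)$ for $t\ge-s$, and $k(t)=0$ otherwise. The product $e^{At}e^{A^Ts}$ equals $e^{A(t-s)}M_s$ for $t\ge s$, and $M_te^{A^T(s-t)}$ for $t<s$. Substituting (14) gives $k=\theta+f-\theta*f$ almost everywhere. In Fourier transforms,

$$I-\hat k=(I-\hat\theta)(I-\hat f).$$

The matrix $I-\hat\theta(\omega)$ is unitary, because $Z=(i\omega I-A)^{-1}$ satisfies $Z+Z^*=Z^*C^TCZ$. By Plancherel's theorem,

$$[y]^2:=\int_{\mathbb R}|t|\,|y(t)|^2dt=\frac1{4\pi^2}\iint\frac{|\hat y(\omega)-\hat y(\omega')|^2}{(\omega-\omega')^2}\,d\omega\,d\omega' .$$

Therefore $[k]\le[f]+(1+\sup_\omega\|\hat f\|)[\theta]$. By (14), $[f]^2\le[\theta]^2=n$.

It remains to bound $\sup\|\hat f\|=\sup\|\widehat{\mathbf 1_{[0,s]}\theta}\|$. Replacing $\mathbf 1_{[0,s]}$ by $\chi=\mathbf 1_{[0,s]}*\mathbf 1_{[0,1]}$ changes this by at most $4$, since $\|\theta(t)\|\le2$. We have $\|\hat\theta\|\le2$ and

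$$|\hat\chi(\omega)|\le\min\{s,2/|\omega|\}\min\{1,2/|\omega|\}.$$

Hence $\sup\|\widehat{\chi\theta}\|\lesssim\|\hat\chi\|_1\lesssim\log(2+s)$. ∎

## 3 Main Results

All three theorems concern system (1) under the assumptions of Section 2.1.

### 3.1 The LQR as a guaranteed cost controller

**Theorem 1.** *Let $w=0$. There is an absolute constant $c$ such that, with $\alpha=1/(5cnL^5)$, the following hold.*

**i)** *If $N(x_0)<1/4$, then $x_0\in\Omega$, and for every $\delta$ the LQR gives*

$$J_2\le\frac{x_0^TPx_0}{(1-2N(x_0))^2}.$$

**ii)** *If $x_0\in\mathcal W$, then $N(x_0)\le cnL^5$. Consequently*

$$\alpha\,\mathcal W\subset\{N<1/4\}\subset\Omega\subset\mathcal W .$$

**iii)** *If, from $x_0$, some controller ensures $\|z\|_\infty\le z_{\max}$ for every $\delta$, then the LQR ensures the same from $\alpha x_0$.*

**Proof.** Put $z_0(t)=Ce^{At}x_0$. Part i) is Lemma 1, since $\|z_0\|_2^2=x_0^TPx_0$.

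For ii), we claim that for $T=T_j$ and every interval $\Delta=[t_0,t_0+T]\subset[0,\infty)$,

$$\varphi(T)\int_\Delta|z_0|^2\lesssim n^2L^7 .\tag{20}$$

If $t_0>\Lambda^2$, the left side is at most $n\varrho^2e^{-8\Lambda}\lesssim1$. So let $t_0\le\Lambda^2$ and $x_0\neq0$. Put

$$y=\frac{z_0}{\|z_0\|_{\mathcal L_2(\Delta)}},\qquad\lambda=\int_\Delta e^{A^Ts}C^Ty(s)\,ds .$$

Then $\lambda^Tx_0=\|z_0\|_{\mathcal L_2(\Delta)}$. Also $|\lambda|\le1$, because $x\mapsto Ce^{A\cdot}x$ is an isometry into $\mathcal L_2$.

We have $Ce^{At}\lambda=\int_\Delta\mathcal K(t,s)y(s)\,ds$ and $\rho(t)\le2+\operatorname{dist}(t,\Delta)/T$. By Cauchy–Schwarz and Lemma 5,

$$\int_0^\infty\rho\,|Ce^{At}\lambda|^2dt\le2+\frac1T\int_\Delta\int_0^\infty|t-s|\,|\mathcal K(t,s)|^2dt\,ds\lesssim nL^2 .$$

Add $e^{At}\lambda\lambda^Te^{A^Tt}$ to the test function of Lemma 4. The sum is a test function with

$$Y(0)\ge\lambda\lambda^T,\qquad1/a\lesssim\rho\sqrt{L/\varphi(T)},\qquad\int_0^S\rho\,b^2\,dt\lesssim nL^2 .$$

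Lemma 3 now gives

$$\|z_0\|_{\mathcal L_2(\Delta)}\le h(\lambda)\lesssim1+nL^{7/2}/\sqrt{\varphi(T)}.$$

Since $\varphi(T)\le n$, this proves (20). As $\|z_0\|_2\le\varrho$, Lemma 2 yields $N(x_0)\lesssim nL^5$.

For iii), note that $x_0\in\mathcal W$ because $Q>0$. Let $z$ be the output of the given controller for $\delta=0$. Integrating $\frac{d}{dt}(e^{A^Tt}x)$ with (4) gives $x_0=\int_0^\infty e^{A^Tt}C^Tz\,dt$. Hence

$$z_0(s)=\int_0^\infty\mathcal K(t,s)^Tz(t)\,dt .$$

We bound $\int\|\mathcal K(t,s)\|\,dt$. Where $|t-s|\le1$ or $\max\{s,t\}>\Lambda^2$, the estimate $\|\mathcal K\|\le2e^{-(s+t)/\kappa}$ gives a contribution $\lesssim1$. Elsewhere, Cauchy–Schwarz with weight $|t-s|$ and Lemma 5 give $\lesssim\sqrt n\,L^{3/2}$. Thus $\|z_0\|_\infty\lesssim\sqrt n\,L^{3/2}z_{\max}$.

By Lemma 1, the LQR output from $\alpha x_0$ is bounded by $2\alpha\|z_0\|_\infty$. This is at most $z_{\max}$ if $c$ is large enough. ∎

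**Remark 1.** One gain serves all admissible sets. If any controller robustly stabilizes a polytope $\mathcal P$, then the LQR robustly stabilizes $\alpha\mathcal P$ with $J_2\le4x_0^TPx_0$. No controller can guarantee a cost below $x_0^TPx_0$, since $\delta=0$ is admissible.

Along the range of $D$ the loss is smaller, and the answer has a closed form.

**Theorem 2.** *Let $w=0$. There is an absolute constant $c$ such that*

$$\frac1{2\gamma}\le r_{LQ}\le r^*\le\frac{c\sqrt n\,L^{7/2}}\gamma,\qquad\gamma=\|D^TPD\| .$$

**Proof.** In the normalization (3) we have $\gamma=1$. The lower bound is the elementary Lyapunov estimate (8).

For the upper bound, note that $r^*\le h(d)$. Let $Y_j$ and $\rho_j$ be given by Lemma 4 with $T=T_j$ and $t_0=0$. Write $\varphi_j=\varphi(T_j)$ and $b_j^2=\operatorname{tr}(CY_jC^T)$. Use the test function

$$Y(t)=e^{At}dd^Te^{A^Tt}+\sum_{j=1}^J\frac{\varphi_j}{nL^2}\,Y_j(t).$$

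By (13), $1/a\lesssim\sqrt n\,L^{3/2}\rho_j/\varphi_j$ for every $j$. We may use a different $j$ for each part of $b^2$. Since $|Ce^{At}d|\le|G(t)|$,

$$\int_0^S\frac{b^2}a\lesssim\sqrt n\,L^{3/2}\left(\sum_j\frac1{nL^2}\int_0^S\rho_jb_j^2+\sum_j\frac1{\varphi_j}\int_{I_j}\rho_j|G|^2+\frac{\int_{I_0}(1+t)|G|^2}{\max_j\varphi_j}\right).$$

By (13), (6) and the bound $\rho_j\le2$ on $I_j$, each of the three terms in parentheses is $\lesssim L$. Lemma 3 gives $h(d)\lesssim\sqrt n\,L^{7/2}$. ∎

**Corollary 1.** *Let $A_0$ be Hurwitz and $A_0^TP+PA_0=-I$. Let $r$ be the radius of the largest centered open ball from which all solutions of $\dot x=A_0x+H(t)(x\otimes x)$, $H^TH\le I$, tend to zero. Then*

$$\frac1{2\|P\|}\le r\lesssim\frac{\sqrt n\,\log^{7/2}\!\big(8n\|A_0\|\|P\|\big)}{\|P\|}.$$

**Proof.** Apply Theorem 2 with $B=0$ and $Q=D=I$. Since $\lambda_{\min}(P)\ge1/(2\|A_0\|)$, we have $\kappa=2\|\bar A\|\|P\|\le(2\|A_0\|\|P\|)^{3/2}$. ∎

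### 3.2 The LQR as a guaranteed $\mathcal L_2$-performance controller

**Theorem 3.** *Let $x(0)=0$ and $B_w\neq0$. Then $\beta^*$ is finite. There is an absolute constant $c$ such that, if*

$$\|w\|_2<\frac{\beta^*}{c\,nL^{13/2}},$$

*then for every $\delta$ the LQR gives $x(t)\to0$ and*

$$\|z\|_2\le2\,\|C(sI-A)^{-1}B_w\|_{\mathcal H_\infty}\|w\|_2 .$$

**Proof.** Let $\beta$ be a level tolerated by some controller. Write $G_w$ and $\varphi_w$ for $G_{B_w}$ and $\varphi_{B_w}$. We first show that, for $T=T_j$,

$$\beta^2\,T\,\varphi_w(T)\,\varphi(T)\lesssim n^2L^8 .\tag{21}$$

For $0\le t\le T$, define $\mathcal W_t$ like $\mathcal W$, but require boundedness also for all $w$ with $|w|\le\beta/\sqrt T$ on $[0,T-t]$ and $w=0$ afterwards. Put $\mathcal W_t=\mathcal W$ for $t\ge T$. Then $0\in\mathcal W_t\subset\mathcal W$. So the support function $h_t$ of $\mathcal W_t$ is nonnegative and $\varrho$-Lipschitz. An admissible move of duration $\tau$ takes $\mathcal W_t$ into $\mathcal W_{t+\tau}$.

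Repeat the proof of Lemma 3 with the test function of Lemma 4 for $t_0=0$. In each step with $t+\tau\le T$, also apply the constant disturbance of norm $\beta/\sqrt T$ along $B_w^T\lambda$, or along $B_w^T\lambda'$ in the second case of Step 3. By (4), inequality (10) then holds with $h_t$ on the left, $h_{t+\tau}$ on the right, and the additional term

$$-\frac{\tau\beta}{\sqrt T}\big(|B_w^T\lambda|-6\tau\|B_w\|\,|\lambda|\big)$$

on the right. For $t\le T$, inequality (11) with $B_w$ in place of $D$, together with (13) and (5), gives

$$\mathbb E|B_w^Tg|\gtrsim\sqrt{\operatorname{tr}(B_w^TY(t)B_w)}\gtrsim\sqrt{\varphi_w(T)/L}\ge\Lambda^{-O(1)}\|B_w\| .$$

We choose $\tau=\Lambda^{-O(1)}$ so small that $6\tau\|B_w\|\,\mathbb E|g|$ is at most half of $\mathbb E|B_w^Tg|$. Summing as in Step 5 and using $h_0\ge0$, we obtain

$$\beta\sqrt{T\varphi_w(T)/L}\lesssim1+L\int_0^S\frac{b^2}a\,dt\lesssim\frac{nL^{7/2}}{\sqrt{\varphi(T)}}.$$

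This is (21). With (5), it also gives $\beta\|B_w\|\le\Lambda^{O(1)}$, so $\beta^*$ is finite.

Now let $\|w\|_2\le\beta$ and $z_0=G_w*w$. Then $\|z_0\|_2\le\Lambda^{O(1)}$. Let $\Delta$ be an interval of length $T=T_j$. For $i\ge1$, Young's inequality, Cauchy–Schwarz and (6) give

$$\|(\mathbf 1_{I_i}G_w)*w\|_{\mathcal L_2(\Delta)}^2\le2\beta^2\min\{T,T_i\}\,\varphi_w(T_i).$$

Put $T'=\max\{T,T_i\}$. Since $t\varphi(t)$ and $t\varphi_w(t)$ are nondecreasing, (21) implies

$$\beta^2\min\{T,T_i\}\,\varphi_w(T_i)\,\varphi(T)\le\beta^2T'\varphi_w(T')\varphi(T')\lesssim n^2L^8 .\tag{22}$$

For the remaining piece, (6) gives $\|\mathbf 1_{I_0}G_w\|_1^2\lesssim L\max_i\varphi_w(T_i)$. By (22), this piece contributes $\lesssim nL^{9/2}/\sqrt{\varphi(T)}$ to $\|z_0\|_{\mathcal L_2(\Delta)}$. Adding the $J+1$ pieces,

$$\sqrt{\varphi(T)}\,\|z_0\|_{\mathcal L_2(\Delta)}\lesssim nL^5 .$$

Lemma 2 yields $\|z_0\|_\mu\lesssim nL^{13/2}$. By linearity, $\|G_w*w\|_\mu<1/4$ whenever $\|w\|_2\le\beta/(cnL^{13/2})$. Apply Lemma 1 and let $\beta\uparrow\beta^*$. ∎

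### 3.3 Sharpness

**Example 1 (the power $\sqrt n$ in Theorem 2).** Let $n=2m$, $B=0$ and $Q=2I$. In complex coordinates, consider

$$\dot\xi_k=(-1+2\pi ik)\xi_k+p,\qquad k=1,\dots,m,$$

with $p$ real and $|p|\le2|x|^2$. Here $P=I$, $\gamma=m$ and $\kappa\lesssim n$.

Bessel's inequality on unit intervals bounds the forced response by $\sum_{j\ge0}e^{-j}\sup|p|\le2\sup|p|$. Hence $\sup|x|\le|x_0|+4\sup|x|^2$ on every interval $[0,t]$. If $|x_0|<1/16$, then $|x|$ stays below $1/8$, and $\limsup|x|\le4\limsup|x|^2$ forces $x\to0$. Thus $r_{LQ}\ge\sqrt m/(16\gamma)$.

**Example 2 (nonlinear feedback gains $\log\kappa$).** For small $\epsilon>0$, let $\omega=\epsilon^{-5}$ and

$$\dot x_1=x_1-\omega x_2+u,\qquad\dot x_2=\omega x_1+x_2+\delta\,(\epsilon|x|^2+u^2).$$

In the unknowns $(P_{11},\omega P_{12},P_{22})$, and with its off-diagonal entry divided by $\omega$, equation (2) has the nondegenerate solution $(4,4,4)$ at $\epsilon=1/\omega=0$. So $P\to4I$, $\gamma\to4$ and $\kappa=O(\epsilon^{-6})$. By (8), the set $\Omega$ contains the disk of radius $1/10$.

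In polar coordinates $(r,\vartheta)$, apply the feedback

$$u=-\frac{\cos\vartheta}{2\max\{|\sin\vartheta|,\epsilon\}}.$$

For $1/10\le r\le\frac19\log(1/\epsilon)$ we have $\dot\vartheta=\omega+O(\epsilon^{-2})$, $\dot r=O(\epsilon^{-2})$, and

$$\dot r\le r+\epsilon r^2-\frac{\cos^2\vartheta}{4\max\{|\sin\vartheta|,\epsilon\}}.$$

During one turn $r$ varies by $O(\epsilon^3)$. Its net change is at most

$$\omega^{-1}\big(2\pi r-\log(1/\epsilon)+O(1)\big)\le-\omega^{-1}.$$

Switching to the LQR at $r=1/10$ shows that $\mathcal W$ contains the disk of radius $\frac1{10}\log(1/\epsilon)$.

Under the LQR, take $\delta=\sin\vartheta$. On $3/4\le r\le2$, the average of $\dot r$ over a turn is $-r+2r^2+o(1)>0$. So no point of the unit circle lies in $\Omega$. The factors in Theorems 1 and 2 must therefore grow at least like $\log\kappa$.

**Example 3 (ellipsoids lose a power of $\kappa$).** For $\kappa\ge2$, consider

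$$\dot x_1=-x_1/\kappa,\qquad\dot x_2=-x_2+p,\qquad|p|\le|x|^2 .$$

Here $\psi(t)=e^{-2t}/2$ and $\int\mu=5/4$. So Theorem 1 certifies the disk of radius $1/5$.

Write a robustly invariant centered ellipse as $x_1=l\xi_1$, $x_2=y\xi_1+s\xi_2$, $|\xi|\le1$, with $l,s>0$. Invariance at its top point gives $s\le1$. On $|\xi|=1$, invariance requires

$$\xi_2\big(p-(1-1/\kappa)y\xi_1\big)\le s\,(\xi_1^2/\kappa+\xi_2^2).$$

Choose $\xi_2=\kappa^{-1/2}$, the sign of $\xi_1$ so that $y\xi_1\le0$, and $p=l^2\xi_1^2\ge l^2/2$. This gives $l\le2\kappa^{-1/4}$. Hence no certificate based on one invariant centered ellipsoid can replace $N$ in Theorem 1.

## 4 Conclusions

For a known linear plant with unknown, time-varying, norm-bounded quadratic terms, one Riccati equation gives a controller that competes with all causal controllers. This holds for the domain of attraction, the guaranteed cost, the joint state-input amplitude and the tolerable disturbance level. The losses are at most linear in the dimension, apart from a power of $\log(4n\kappa)$.

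We have not determined the best power of $n$ in Theorems 1 and 3, or the best power of $L$. Converse results with known quadratic terms, an uncertain linear part or separate bounds on each input are not covered.
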